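# A Diffusion Barrier for Vanilla CNNs: How Many Layers It Takes to Learn at Range $r$ from Orthogonal Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

Orthogonal initialization makes convolutional networks (CNNs) with thousands of layers trainable, but it leaves open what such depth is for. We prove that learning can require almost the square of the depth that representation requires. We study stride-one tanh networks with $L$ layers and $c$ channels, trained with cross-entropy from a readout at or near zero.

Suppose that no window of radius less than $r$ carries information about the label. Starting from random orthogonal kernels, gradient descent on the population loss with stable step sizes stays at chance for $e^{\Omega(r^2/L)}/\mathrm{poly}(c,L)$ steps. For Delta-Orthogonal kernels, and for residual networks with branch variance $O(1/L)$, the exponent is $\Omega(r)$. The obstruction also survives noise. Langevin dynamics over orthogonal kernels, with $m$ examples and a single-site readout, stays at chance for time $e^{\Omega(cr^2/L)}$ once $r^2/L$ exceeds a constant multiple of $\log(mcL)$.

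Conversely, on uniformly random binary images and from critical orthogonal initialization, both algorithms learn bounded-degree targets of range $r<L$ at cost $\mathrm{poly}(L)\,e^{O(r^2/L)}$. For a two-pixel task that $r+1$ layers represent exactly, the threshold depth for learning at polynomial cost is therefore of order $r^2/\log r$. We also give a different orthogonal initialization from which gradient descent learns this task at polynomial cost with $r+1$ layers.

## 1 Introduction

Xiao et al. (2018) trained vanilla CNNs with ten thousand layers by combining critical initialization (Poole et al., 2016; Schoenholz et al., 2017) with dynamical isometry (Pennington et al., 2017). They concluded that the main obstacles to training had been removed. They then asked whether depth by itself improves generalization, and suggested that residual connections may define a better model class. We exhibit a further obstacle, which acts across space rather than across layers, and show that additional depth overcomes it.

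Their mean field recursion averages the covariance over the kernel window at every layer. Influence therefore spreads through a random CNN by diffusion, over a distance of order $\sqrt L$. This is the Gaussian effective receptive field of Luo et al. (2016); see also Donier (2019). It does not by itself limit learning. The kernels are trainable, weights of order one can transport a pixel at unit speed, and Luo et al. observed that the receptive field grows during training. The question is whether training can find such transport when the task offers no short-range cue.

We answer this question at finite width, with all kernels trained, for the two algorithms defined in Section 2.1. The answer rests on three facts:

- A ball of weights around the initialization contains only networks with exponentially weak long-range dependence.
- Among all orthogonal networks, those with appreciable long-range dependence occupy a fraction that is exponentially small in $cr^2/L$.
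- The weak dependence present at initialization suffices for learning, at a cost exponential in $r^2/L$.

Several lines of work are related. Geifman et al. (2022), Xiao (2022) and Cagnetta et al. (2023) connect the spectra of infinite-width convolutional kernels to the spatial structure of the target, with the features held fixed. Work on over-squashing studies the attenuation caused by graph aggregation (Alon & Yahav, 2021; Topping et al., 2022; Bianchi, 2026). In the algorithmic depth separations of Safran & Lee (2022) and Ren et al. (2026), the shallower network cannot approximate the target. Parkinson et al. (2024) separate depths by the norm needed for approximation. In our separation, the shallower network represents the target exactly with three channels and moderate weights, and only training fails. Shamir (2019) and Hu et al. (2020) prove exponential training times for linear networks, but there depth is the cause of the difficulty.

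Our proofs use several known ideas: exponentially weighted norms (Combes & Thomas, 1973), free-energy bottlenecks (Ben Arous et al., 2020; Bandeira et al., 2022), comparison of the law of Langevin dynamics with its prior (Harel et al., 2025), and learning through the conjugate kernel (Daniely et al., 2016; Daniely, 2017). The main new estimates are Lemmas B.2 and C.1.

## 2 Theoretical results

This section defines the model and states the results. Complete proofs are in the Supplemental Material (SM).

### 2.1 Setting

#### 2.1.1 Networks and tasks

An image is an array $x:\mathbb Z^d\to[-1,1]$. Finite images with periodic boundaries are periodic arrays. Let $B_r=\{\alpha:|\alpha|_\infty\le r\}$, and let $\tau_\alpha x=x(\alpha+\cdot)$. The number of channels $c$ is even, and $\phi=\tanh$. Given a fixed $w\in[-1,1]^c$, the network is

$$u^0(\alpha)=w\,x(\alpha),\qquad h^l(\alpha)=\sum_{\beta\in B_1}W^l(\beta)u^{l-1}(\alpha+\beta)+b^l,\qquad u^l=\phi(h^l),$$

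$$f_\theta(x)=\sum_\alpha\pi_\alpha\,a\cdot u^L(\alpha).$$

A residual network has $u^l=u^{l-1}+\phi(h^l)$ instead. The pooling weights $\pi$ form a fixed, finitely supported probability vector. This includes global average pooling and the *single-site readout* $\pi_0=1$. We write $\theta=(a,\omega)$, where $\omega$ collects the hidden parameters.

Labels are $y\in\{\pm1\}$. The population loss is $R(\theta)=\mathbb E\log(1+e^{-yf_\theta(x)})$, and $\hat R$ is its empirical version on $m$ independent examples. We write $m=\infty$ when $\hat R=R$. Chance level is $\log2$.

**Definition 2.1.** A task has *range at least $r$* if $\mathbb E[\,y\mid x|_{\alpha+B_{r-1}}]=0$ whenever $\pi_\alpha>0$.

The pixels may be dependent. The basic example is the *pair task*, in which the pixels are independent uniform signs and $y=x(re_1)\,x(-re_1)$.

With a single-site readout and $w\neq0$, every depth $L\ge r+1$ represents the pair task exactly. Two channels carry the two pixels to the origin, keeping their pre-activations equal to $\pm1$. If $z\in\{0,\pm2\}$ is their sum, the last layer computes $\phi(z+1)$, $\phi(z-1)$ and $\phi(1)$. The difference of the first two is even in $z$ and nonconstant. Hence every multiple of $y$ is a linear combination of the three.

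#### 2.1.2 Initializations

Layers are independent, and biases are i.i.d. $\mathcal N(0,\sigma_b^2)$. For an orthogonal projection $P$ and a lattice vector $\mathbf e$, define the norm-preserving block

$$(S_{\mathbf e}u)(\alpha)=Pu(\alpha)+(I-P)u(\alpha+\mathbf e).$$

An *orthogonal kernel* is

$$W=\sigma_wH\,S_{e_1}\cdots S_{e_d}\,S_{-e_1}\cdots S_{-e_d}.\tag{2.1}$$

Here $H$ is Haar orthogonal, and each block has its own independent uniform projection of rank $c/2$. This is the construction of Xiao et al. (2018), based on Kautsky & Turcajová (1994), with the rank convention of Li et al. (2019).

A *Delta-Orthogonal kernel* is $\sigma_wH$ placed at $\beta=0$. A *Gaussian kernel* has independent entries $W_{ij}(\beta)\sim\mathcal N(0,\sigma_w^2v_\beta/c)$, where $v$ is a probability vector on $B_1$ with $v_\beta=v_{-\beta}$.

By *critical scaling* we mean the point of the critical line with fixed-point variance $q=1/L$. With $Z\sim\mathcal N(0,1)$ and $s_q=\mathbb E\phi(\sqrt qZ)^2$, it is

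$$\sigma_w^{-2}=\mathbb E\phi'(\sqrt qZ)^2,\qquad\sigma_b^2=q-\sigma_w^2s_q,\qquad w=\sqrt{s_q}\,(1,\dots,1).\tag{2.2}$$

The Gaussian Poincaré inequality gives $\sigma_b^2\ge0$. Since $\mathbb E\phi'(\sqrt qZ)=1-s_q\ge1-q$, we have $1\le\sigma_w^L\le4$ for $L\ge2$.

#### 2.1.3 Training

*Gradient descent* starts from $a=0$ and updates the readout, all kernels and all biases without constraints:

$$\theta_{j+1}=\theta_j-\eta_j\nabla\hat R(\theta_j).$$

Its steps are *stable* if $0<\eta_j\le1$ and $\eta_j\nabla^2\hat R\preceq I$ on the segment from $\theta_j$ to $\theta_{j+1}$.

*Langevin dynamics* uses a single-site readout and keeps the biases fixed. It trains $a$ and all the matrices $H,P$ in (2.1). These matrices range over a compact manifold $\mathcal M$, with the Frobenius metric. The generator is

$$\Delta-\nabla\big(m\hat R+|a|^2/2\big)\cdot\nabla .$$

The process is reversible for the Bayesian posterior with prior $\nu=\mathrm{Unif}(\mathcal M)\otimes\mathcal N(0,I_c)$. It starts from $\nu$ conditioned on $|a|\le1/(mL\sqrt c)$, that is, from random orthogonal kernels and a small readout.

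Throughout, $C_0\ge 4$ is an arbitrary fixed constant. The letter $C$ denotes sufficiently large constants, which may change between occurrences. They depend only on $d$, $C_0$, the degree $k$ in Theorem 2.3, and the fixed pair $(\sigma_w,\sigma_b)$ in case (ii) below.

### 2.2 Back-propagation of long-range signal

Each of the following initializations has a *spread* $V$, which bounds the variance of the underlying random walk in each coordinate.

| Case | Network | Assumptions | $V$ |
|---|---|---|---|
| (i) | Vanilla, orthogonal | $\sigma_w^L\le C_0$ | $L$ |
| (ii) | Vanilla, Gaussian | Fixed $\sigma_w,\sigma_b>0$, ordered or critical; $c\ge CL^3$ | $L(1-v_0)$ |
| (iii) | Vanilla, Delta-Orthogonal | $\sigma_w^L\le C_0$ | $0$ |
| (iv) | Residual, Gaussian | $\sigma_w^2\le C_0/L$ | $C_0$ |

"Ordered or critical" means $\sigma_w^2\mathbb E\phi'(\sqrt{q^*}Z)^2\le1$, where $q^*=\sigma_b^2+\sigma_w^2\mathbb E\phi(\sqrt{q^*}Z)^2$. Put

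$$\mathcal I=\min\{r/2,\ r^2/(8V)\},$$

with $\mathcal I=r/2$ when $V=0$.

**Theorem 2.1.** *Consider a task of range at least $r$ and one of the initializations (i)–(iv). For $0<\epsilon<1$ and $m\le\infty$, let*

$$T_*=\epsilon\,(cL)^{-C}\min\{e^{\mathcal I/2},\,m^{1/9}\}.$$

*With probability at least $1-\epsilon$, every run of gradient descent with stable steps satisfies $R(\theta_j)\ge\log2-1/T_*$ for all $j\le T_*$.*

The depth scales of Xiao et al. come from the Fourier transform of $v$. The exponent $\mathcal I$ comes from the same transform at imaginary frequency. The main work is to obtain this exponent simultaneously for all weights near the initialization, since trained weights are no longer independent.

### 2.3 Beyond the neighborhood of the initialization

Noise can carry the weights far from their starting point, so the next result needs a global argument. To measure dependence on distant pixels, let $U_\theta(x)=u^L(0)$ and define

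$$\mathcal Z_r(\theta,x)=\big|U_\theta(x)-U_\theta(x\,\mathbf 1_{B_{r-1}})\big|.$$

**Theorem 2.2.** *Run Langevin dynamics on a vanilla network with $\sigma_w^L\le C_0$, arbitrary fixed biases and $m<\infty$ examples.*

*(a) For every training set, every image $x$ and every time $t\ge0$,*

$$\mathbb E\,\mathcal Z_r(\theta_t,x)\le(mcL)^C\exp\Big(\frac mc-\frac{r^2}{4L}\Big).$$

*(b) If the task has range at least $r$ and $r^2/L\ge C\log(mcL)$, then for every $T>0$,*

$$\mathbb P\Big(\min_{t\le T}R(\theta_t)\le\log2-\frac2{mL}\Big)\le T\exp\Big(-\frac{c\,r^2}{16L}\Big).$$

Part (a) makes no assumption on the data. At any training time, it limits the effective receptive field to $O\big(\sqrt{L(m/c+\log(mcL))}\big)$. Part (b) allows far more examples than parameters. Its exponent grows with the number of channels.

### 2.4 Mean field theory and a matching upper bound

**Theorem 2.3.** *Let $1\le r<L$, $L\ge C$ and $0<\epsilon<1$. Suppose the pixels are independent uniform signs, on $\mathbb Z^d$ or on a torus of side at least $2r+1$. The conditional law of the label is arbitrary. Let $g$ be a polynomial of degree at most $k$ in the pixels of $B_r$, with $\|g\|_{L^2}\le1/\epsilon$. Let $R_g$ be the loss of the logit $\sum_\alpha\pi_\alpha g(\tau_\alpha x)$.*

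*Initialize a vanilla network with orthogonal kernels and critical scaling, and suppose that*

$$c\ge(L/\epsilon)^Ce^{Cr^2/L},\qquad m\ge c^C.$$

*Then gradient descent with a suitable constant stable step size, stopped at a uniformly random one of its first $\lceil c^C\rceil$ iterates, satisfies*

$$\mathbb E R(\theta)\le R_g+\epsilon.$$

*For a single-site readout and $m<\infty$, the same bound holds for Langevin dynamics stopped at a uniformly random time in a suitable interval $[0,T]$ with $T\le1$. The step size and $T$ do not depend on $g$.*

For the pair task, take $g=\log(1/\epsilon)\,x(re_1)x(-re_1)$, which has $R_g\le\epsilon$. The three theorems then give the following.

**Corollary 2.4.** *Consider the pair task with a single-site readout, where $r\to\infty$ and $r<L\le r^{C_0}$. In (a) and (b), use vanilla networks with orthogonal kernels and critical scaling.*

*(a) If $L=\Omega(r^2/\log r)$, both algorithms reach any fixed positive expected loss with polynomial width, sample size and time.*

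*(b) If $L=o(r^2/\log r)$, then at any polynomial width the loss stays above $\log2-o(1)$ for superpolynomial time, with probability tending to one. This holds for stable gradient descent on the population loss, and for Langevin dynamics with any polynomial sample size.*

*(c) From initialization (iii) or (iv), at any polynomial width, stable gradient descent on the population loss stays above $\log2-o(1)$ for $e^{\Omega(r)}$ steps, with probability tending to one.*

### 2.5 Shift-Orthogonal Initialization

Diffusion arises because each layer remixes the channels, so a signal forgets its direction of travel. Keeping groups of channels apart prevents this. The following scheme combines Delta-Orthogonal kernels with channel shifts, an operation used as an architectural component by Wu et al. (2018).

> **Algorithm 1: Shift-Orthogonal kernels**
>
> **Input:** depth $L$ and a number of channels $c$ divisible by $2|B_{L-1}|$.
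>
> **Step 1.** Split the channels into equal groups indexed by $\beta\in B_{L-1}$.
>
> **Step 2.** Write each $\beta$ as $\beta_1+\dots+\beta_{L-1}$ with $\beta_l\in B_1$, using opposite steps for $-\beta$.
>
> **Step 3.** In layer $l<L$, map group $\beta$ to itself by the single tap $\sigma_wH_{l,\beta}$ at offset $\beta_l$. The matrices $H_{l,\beta}$ are independent and Haar orthogonal.
>
> **Step 4.** In layer $L$, use a Delta-Orthogonal kernel on all $c$ channels.

**Theorem 2.5.** *With Shift-Orthogonal kernels and critical scaling, the gradient descent statement of Theorem 2.3 holds under the weaker width condition $c\ge(L/\epsilon)^C$. In particular, the pair task is learned at polynomial cost at depth $r+1$.*

These kernels also have the form (2.1). In each coordinate direction, equally many channels move forward and backward. For the forward block, let $I-P$ select the forward channels and half of the stationary ones. For the backward block, let it select the backward channels and the same half. Thus, at suitable polynomial widths and for typical biases, $\mathcal M$ contains networks that solve the pair task at depth $r+1$; see (S10). Theorem 2.2 says that Langevin dynamics takes exponentially long to reach them.

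## 3 Discussion

Depth alone can improve the test performance of a vanilla CNN. For the pair task it continues to help far beyond the depth needed for representation, up to order $r^2/\log r$. On the same task, a sufficiently deep orthogonal network is exponentially cheaper to train by stable population gradient descent than Delta-Orthogonal networks or residual networks with branch variance $O(1/L)$. Theorem 2.5 shows that the extra depth is a price of the initialization.

The results have limits. Theorem 2.1 does not cover adaptive optimizers, unstable steps, or more than $m^{1/9}$ steps on a finite sample. Theorem 2.2 covers long runs on finite samples, but constrains the kernels to remain orthogonal. The upper bounds use large polynomial widths, at which the hidden weights move little, and their exponents match the gradient descent lower bound only up to constants. Finally, natural tasks often contain cues at intermediate distances. Whether training can use them to build long-range transport one step at a time remains open.

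# Supplemental Material

## A Preliminaries

We write $Q$ for a deterministic quantity bounded by $(cL)^C$, whose value may change between occurrences. We use $|\phi|,|\phi'|,|\phi''|\le1$ throughout.

**Windows.** We have $u^L(\alpha)=U_\theta(\tau_\alpha x)$, and computing $U_\theta$ requires layer $l$ only on $B_{L-l}$. We therefore regard $u^l$ as a vector of dimension at most $n=c(2L+1)^d$. For all parameters, its Euclidean norm is at most $(L+1)\sqrt n$. If $r>L$ then $\mathcal Z_r=0$, so in estimating $\mathcal Z_r$ we assume $r\le L$.

The layer Jacobian is $J_l=D_lW^l$, where $D_l=\operatorname{diag}\phi'(h^l)$. In a residual network one adds the restriction map to the smaller window.

**Weighted norms.** For $s\ge0$ and $\mathbf e\in\{\pm e_1,\dots,\pm e_d\}$, put

$$\|\delta\|_s^2=\sum_\alpha e^{-2s\,\mathbf e\cdot\alpha}|\delta(\alpha)|^2.$$

We use the same symbol for the induced operator norm. For $\alpha\notin B_{r-1}$, choose $\mathbf e$ with $\mathbf e\cdot\alpha\ge r$, and let $\delta^0=w\mathbf 1_{\{\alpha\}}$. Then

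$$\Big|\frac{\partial U_\theta}{\partial x(\alpha)}\Big|=\|J_L\cdots J_1\delta^0\|_s,\qquad\|\delta^0\|_s\le\sqrt c\,e^{-sr}.\tag{S1}$$

If $x_t$, $0\le t\le1$, is the segment from $x\mathbf 1_{B_{r-1}}$ to $x$, then

$$\mathcal Z_r(\theta,x)\le\int_0^1\sum_{\alpha\in B_L\setminus B_{r-1}}\Big|\frac{\partial U_\theta}{\partial x(\alpha)}(x_t)\Big|\,dt.\tag{S2}$$

**Random projections.** Let $P$ be uniform of rank $c/2$, and let $z$ be a unit vector. Then $z^\top Pz$ has law $\mathrm{Beta}(c/4,c/4)$. Thus $1-2z^\top Pz$ is symmetric, and its moment of order $2j$ is

$$\frac{(2j-1)!!}{\prod_{i<j}(c/2+1+2i)}\le(2j-1)!!\,(2/c)^j.$$

Summing the exponential series and applying Jensen's inequality gives

$$\mathbb E\exp\big(\lambda(1-2\operatorname{tr}P\varrho)\big)\le e^{\lambda^2/c}\tag{S3}$$

for all real $\lambda$ and all positive semidefinite $\varrho$ of trace one.

**Dependence on the parameters.** Consider a vanilla network whose initial convolutions have operator norm at most $\sigma_w$, with $\sigma_w^L\le C_0$. On the ball $\|\omega-\omega_0\|\le1/L$, each convolution has norm at most $\sigma_w+3^d/L$. All products of layer Jacobians are then bounded by $C$. Changing one layer at a time gives

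$$\sup_x|U_\omega(x)-U_{\omega'}(x)|\le \Lambda\|\omega-\omega'\|,\qquad\Lambda=CL^C\sqrt c.\tag{S4}$$

Differentiating the layer recursion twice bounds the second derivatives of $U$ on this ball by $Q$. The bound (S4) also holds on all of $\mathcal M$, with the ambient Frobenius distance. Indeed, changing one matrix in (2.1) by $E$ changes the layer operator by at most $2\sigma_w\|E\|_F$.

## B The barrier for gradient descent

Let $\mathcal F_l$ be generated by the initial parameters of the first $l$ layers, and put $N_l=\sum_\beta\|W^l(\beta)\|_{\rm op}$.

**Lemma B.1.** *In cases (i)–(iv), $\|N_l\|_{L^{12}}\le Q$. There are numbers $\gamma_l\ge1$ with $\prod_l\gamma_l\le C$, and a symmetric probability vector $v$ on $B_1$ with $L(1-v_0)\le V$, such that the following holds. For each image there are events $G_l\in\mathcal F_l$, $0\le l<L$, whose intersection has probability at least $1-e^{-L}$. On $G_{l-1}$, every $\mathcal F_{l-1}$-measurable vector $\delta$ satisfies*

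$$\mathbb E\big[|(J_l\delta)(\alpha)|^2\mid\mathcal F_{l-1}\big]\le\gamma_l^2\sum_\beta v_\beta|\delta(\alpha+\beta)|^2,\tag{S5}$$

$$\mathbb E\big[\|J_l\delta\|^{12}\mid\mathcal F_{l-1}\big]\le\gamma_l^{12}\|\delta\|^{12}.\tag{S6}$$

**Lemma B.2.** *In cases (i)–(iv), for every image $x$ and every $\rho\in[e^{-\mathcal I/2},1]$,*

$$\mathbb E\sup_{\|\theta-\theta_0\|\le\rho}\mathcal Z_r(\theta,x)\le Q\rho^2.$$

We deduce the theorem from these lemmas before proving them.

**Proof of Theorem 2.1.** Let $\rho=\max\{e^{-\mathcal I/2},m^{-1/9}\}$, and consider the ball of radius $\rho$ about $\theta_0$. By Definition 2.1, features computed from the cropped images are uncorrelated with $y$. Since $\log(1+e^{-yf})\ge\log2-yf/2$, we get

$$\log2-R(\theta)\le\frac{|a|}2\sum_\alpha\pi_\alpha\,\mathbb E_x\mathcal Z_r(\theta,\tau_\alpha x).$$

On the ball, $|a|\le\rho$. By Lemma B.2, the supremum of the right side has expectation at most $Q\rho^3$.

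Suppose $m<\infty$. There are at most $Q$ parameters. On the ball, the loss of one example is bounded by $Q$ and has Lipschitz constant at most $\mathcal L=Q(C+\max_lN_l)^L$. Apply Hoeffding's inequality on a net of mesh $1/(m\mathcal L)$, and then average over the initialization. This gives

$$\mathbb E\sup|\hat R-R|\le Q\sqrt{\log(2m)/m}\le Qm^{-1/3}\le Q\rho^3.$$

By Markov's inequality, with probability at least $1-\epsilon$, both $R$ and $\hat R$ are at least $\log2-Q\rho^3/\epsilon$ throughout the ball.

Interpolate the iterates linearly, giving step $j$ duration $\eta_j$. Stability and Taylor's theorem give, at every time $t$,

$$\hat R(\theta(t))\le\log2-\frac12\int_0^t\|\dot\theta\|^2.$$

By Cauchy–Schwarz,

$$\|\theta(t)-\theta_0\|^2\le2t\big(\log2-\hat R(\theta(t))\big).$$

The path therefore cannot reach the boundary of the ball before time $\epsilon/(2Q\rho)$. This is at least $T_*$ when the constant in $T_*$ is large enough. Finally, $\eta_j\le1$ and $Q\rho^3/\epsilon\le1/T_*$. ∎

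**Proof of Lemma B.2.**

*Step 1: perturbed products of Jacobians.* Fix a base image $\xi$, and evaluate the Jacobians at $(\theta_0,\xi)$. Put $\tilde J_l=J_l\mathbf 1_{G_{l-1}}$ and $\tilde J_{j,l}=\tilde J_j\cdots\tilde J_{l+1}$, with $\tilde J_{l,l}=I$. For $0\le s\le1$, symmetry of $v$ gives

$$\sum_\beta v_\beta e^{2s\,\mathbf e\cdot\beta}\le1+(1-v_0)(\cosh2s-1)\le e^{4s^2V/L}.$$

Let $\lambda_l=\gamma_le^{2s^2V/L}\ge1$. By (S5),

$$\mathbb E\big[\|\tilde J_l\delta\|_s^2\mid\mathcal F_{l-1}\big]\le\lambda_l^2\|\delta\|_s^2.$$

Iterate this inequality and sum over a basis that is orthonormal for the weighted norm. We obtain

$$\mathbb E\big[\|\tilde J_{j,l}\|_s\mid\mathcal F_l\big]\le\sqrt n\,\lambda_{l+1}\cdots\lambda_j.\tag{S7}$$

Set $\zeta=1/(L\sqrt n)$, and define

$$X_{\mathbf e}(\xi)=\sup_{\|E_1\|_s,\dots,\|E_L\|_s\le\zeta}\big\|(\tilde J_L+E_L)\cdots(\tilde J_1+E_1)\big\|_s,$$

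where the $E_l$ are arbitrary linear maps. Expand the product. A term with $i$ factors $E_l$ has norm at most $\zeta^i$ times a product of $i+1$ norms $\|\tilde J_{j,l}\|_s$, taken over disjoint intervals of layers. This bound does not depend on the $E_l$. Applying (S7) to these intervals, from the last to the first, gives

$$\mathbb EX_{\mathbf e}(\xi)\le\sqrt n\,(1+\zeta\sqrt n)^L\prod_l\lambda_l\le Qe^{2s^2V}.\tag{S8}$$

*Step 2: nearby networks give such perturbations.* Let $K\ge1$ be the largest of the numbers $N_l$ and $\|\tilde J_{j,l}\|_{\rm op}$. Iterating (S6) on basis vectors gives $\|K\|_{L^{12}}\le Q$.

Suppose that all $G_l$ hold. Take parameters $\theta$ and an image $\xi'$ with $\|\theta-\theta_0\|\le\rho$ and $\|\xi'-\xi\|_\infty\le\rho$. Use primes for quantities at $(\theta,\xi')$, and let $\Delta^l=u'^l-u^l$. For some fixed $Q_1\le(cL)^C$,

$$\|\Delta^0\|\le Q_1\rho,\qquad\|h'^l-h^l-W^l\Delta^{l-1}\|\le Q_1\rho.$$

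Taylor's theorem then gives

$$\|\Delta^l-J_l\Delta^{l-1}\|\le Q_1\rho+K^2\|\Delta^{l-1}\|^2.$$

Summing the propagated errors yields

$$\|\Delta^j\|\le K(L+1)\Big(Q_1\rho+K^2\max_{l<j}\|\Delta^l\|^2\Big).$$

If $4K^4(L+1)^2Q_1\rho\le1$, induction shows that $\|\Delta^j\|\le2K(L+1)Q_1\rho$ for every $j$. Hence $\|D_l'-D_l\|_{\rm op}\le QK^2\rho$.

Weighting does not change the norm of a diagonal matrix. For $s\le1$, the weighted norm of a convolution is at most $e$ times the sum of the norms of its taps. Writing

$$J_l'-J_l=(D_l'-D_l)W^l+D_l'(W'^l-W^l),$$

we conclude that $\|J_l'-J_l\|_s\le QK^3\rho$.

There is consequently a $Q_2\le(cL)^C$ such that $Q_2K^4\rho\le1$ implies $\|J_l'-J_l\|_s\le\zeta$, for all $l$ and all such $(\theta,\xi')$. Call $\xi$ *good* if $Q_2K^4\rho\le1$ and all $G_l$ hold. Then

$$\mathbb P(\xi\text{ is not good})\le e^{-L}+(Q_2\rho)^3\,\mathbb EK^{12}\le Q\rho^3.$$

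Here we used $\rho^3\ge e^{-3\mathcal I/2}\ge e^{-L}$.

*Step 3: integration over the input.* Divide the segment in (S2) into $\lceil1/\rho\rceil$ equal pieces, and choose a base image in each. The probability that some base image is not good is at most $Q\rho^2$. On that event we use the deterministic bound $\mathcal Z_r\le Q$.

Otherwise, (S1) bounds the integrand on the piece containing $\xi$ by $Qe^{-sr}\sum_{\mathbf e}X_{\mathbf e}(\xi)$, simultaneously for all $\theta$ in the ball. By (S8),

$$\mathbb E\sup_\theta\mathcal Z_r(\theta,x)\le Q\big(\rho^2+e^{2s^2V-sr}\big).$$

The choice $s=\min\{1,r/(4V)\}$ makes the exponential at most $e^{-\mathcal I}\le\rho^2$. ∎

**Proof of Lemma B.1.** The bound on $N_l$ is immediate in every case. Except in case (ii), we take the $G_l$ to be sure events.

*Cases (i) and (iii).* For fixed $\delta$,

$$\mathbb E|(S_{\mathbf e}\delta)(\alpha)|^2=\tfrac12|\delta(\alpha)|^2+\tfrac12|\delta(\alpha+\mathbf e)|^2.$$

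The matrix $H$ preserves the norm at each site, and $D_l$ does not increase it. Thus (S5) holds with $\gamma_l=\max\{1,\sigma_w\}$. In case (i), $v$ is the $d$-fold product of $(\frac14,\frac12,\frac14)$. In case (iii), $v_0=1$. Inequality (S6) holds deterministically.

*Case (iv).* Let $v'$ be the variance profile of the branch, and put $Y=D_lW^l\delta$. Negating $(W^l,b^l)$ preserves $D_l$, so the conditional law of $Y$ is symmetric. The left side of (S5) is therefore at most

$$|\delta(\alpha)|^2+\sigma_w^2\sum_\beta v'_\beta|\delta(\alpha+\beta)|^2.$$

Take $v=(\mathbf 1_{\{0\}}+\sigma_w^2v')/(1+\sigma_w^2)$, which satisfies $L(1-v_0)\le C_0$.

For $\|\delta\|=1$, Minkowski's inequality shows that $\|Y\|^2$ has conditional $L^6$ norm at most $C\sigma_w^2$. Expand $(1+2\langle\delta,Y\rangle+\|Y\|^2)^6$. The term linear in $Y$ has mean zero, so the expectation is at most $1+C\sigma_w^2$. Both inequalities follow with $\gamma_l=1+C/L$.

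*Case (ii).* Put

$$F(q)=\sigma_b^2+\sigma_w^2\mathbb E\phi(\sqrt qZ)^2,\qquad\lambda=1-\sigma_b^2/q^*\in(0,1).$$

The function $F$ is increasing. Since $|\phi(tz)|\ge t|\phi(z)|$ for $0\le t\le1$, we have $F(q)\ge\sigma_b^2+\lambda q$ for $q\le q^*$. The numbers

$$q_l=q^*\Big(1-\frac1{2L}\Big)(1-\lambda^l)$$

therefore satisfy $q_1\le\sigma_b^2$ and $q_{l+1}\le F(q_l)-\sigma_b^2/(2L)$.

Let $G_{l-1}$ be the event that, for all $\alpha\in B_{L-l}$, the entries of $h^l(\alpha)$ have variance at least $q_l$ given $\mathcal F_{l-1}$. The event $G_0$ is sure. Given $\mathcal F_{l-1}$, the output channels are independent. On $G_{l-1}$, Hoeffding's inequality gives

$$\sigma_b^2+\sigma_w^2|u^l(\alpha)|^2/c\ge q_{l+1}$$

at each site, except with probability $e^{-c/(CL^2)}$. Averaging these inequalities with weights $v$ gives $G_l$. A union bound gives the required probability when $c\ge CL^3$.

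For jointly centered Gaussian variables $(h,z)$, the function $\mathbb E[z^2\mid h]$ is nondecreasing in $|h|$, whereas $\phi'(h)^2$ is decreasing in $|h|$. Hence

$$\mathbb E[\phi'(h)^2z^2]\le\mathbb E\phi'(h)^2\,\mathbb Ez^2.$$

On $G_{l-1}$, monotonicity and a comparison of Gaussian densities give

$$\sigma_w^2\,\mathbb E[\phi'(h_j^l(\alpha))^2\mid\mathcal F_{l-1}]\le\sigma_w^2\,\mathbb E\phi'(\sqrt{q_l}Z)^2\le\sqrt{q^*/q_l}=:\chi_l.$$

This proves (S5) with factor $\chi_l$.

Finally, $\|J_l\delta\|^2$ is a sum over $c$ conditionally independent channels, each with $L^6$ norm at most $C\|\delta\|^2/c$. By the Marcinkiewicz–Zygmund inequality, its $L^6$ norm is at most $(\chi_l+C/\sqrt c)\|\delta\|^2$. Take $\gamma_l^2=\chi_l+C/\sqrt c$. The product of the $\gamma_l$ is bounded, because $\prod_l\chi_l\le C$ and $c\ge L^2$. ∎

## C The barrier for Langevin dynamics

The essential point is that the diffusive estimate holds for a moment whose order is the number of channels.

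**Lemma C.1.** *Consider a vanilla network with orthogonal kernels, $\sigma_w^L\le C_0$ and arbitrary fixed biases. Every image $x$ satisfies*

$$\|\mathcal Z_r(\cdot,x)\|_{L^c(\nu)}\le Qe^{-r^2/(4L)}.$$

**Proof.** Follow the tangent vector $\delta^0$ of (S1) through the blocks of the network. We may work on the whole lattice, since this vector stays finitely supported. The matrices $H$ and $D_l$ never increase its weighted norm. Blocks perpendicular to $\mathbf e$ preserve that norm.

Suppose a nonzero vector $\delta$ enters a block $S_{\pm\mathbf e}$. The projection $P$ of this block is independent of $\delta$. Put

$$\varrho=\|\delta\|_s^{-2}\sum_\alpha e^{-2s\,\mathbf e\cdot\alpha}\delta(\alpha)\delta(\alpha)^\top,\qquad t=\operatorname{tr}P\varrho.$$

The block multiplies $\|\delta\|_s^2$ by

$$Y=t+e^{\pm2s}(1-t)=e^{\pm s}\big(\cosh s\pm(1-2t)\sinh s\big).$$

Consequently,

$$Y\le\exp\big(\pm s+s^2/2\pm(1-2t)\tanh s\big).$$

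By (S3), the conditional expectation of $Y^{c/2}$ is at most $\exp\big(\frac c2(\pm s+s^2)\big)$. Each layer has one block of each sign, so the terms linear in $s$ cancel. Thus

$$\big(\mathbb E\|J_L\cdots J_1\delta^0\|_s^c\big)^{1/c}\le\sigma_w^L\sqrt c\,e^{Ls^2-sr}.$$

Take $s=r/(2L)$ and apply Minkowski's inequality to (S2). ∎

**Proof of Theorem 2.2.** Let $\Pi$ be the unnormalized posterior, defined by

$$\frac{d\Pi}{d\nu}=2^me^{-m\hat R}=\prod_{i=1}^m\Big(1+y_i\tanh\frac{f_\theta(x_i)}2\Big)\le2^m.$$

The diffusion does not explode, because $\mathcal M$ is compact and the drift of $a$ is linear plus bounded. It is reversible for $\Pi$.

At the start, $|f_\theta|\le1/(mL)$, so $d\Pi/d\nu\ge1/2$. The initial ball of readouts contains the cube $|a_j|\le1/(mcL)$, and so has Gaussian measure at least $(3mcL)^{-c}$. The initial law is therefore at most $M\Pi$, where $M=2(3mcL)^c$.

*Part (a).* By invariance of $\Pi$, the law of $\theta_t$ is at most $M\Pi\le M2^m\nu$. Hence

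$$\mathbb E\mathcal Z_r(\theta_t,x)\le(M2^m)^{1/c}\|\mathcal Z_r(\cdot,x)\|_{L^c(\nu)},$$

and Lemma C.1 applies.

*Part (b).* Define the population correlation

$$\Gamma(\theta)=\mathbb E\big[y\tanh(f_\theta(x)/2)\big].$$

It is smooth and does not depend on the sample. Since $\log(1+z)\le z$, we have $R\ge\log2-\Gamma$. Definition 2.1 gives

$$|\Gamma(\theta)|\le\tfrac12|a|\,\mathbb E_x\mathcal Z_r(\theta,x).$$

Under $\nu$, the readout is independent of the kernels, and $|a|$ has $L^c$ norm at most $\sqrt{2c}$. Put $\kappa=1/(mL)$. Lemma C.1 and Markov's inequality give

$$\nu(\Gamma\ge\kappa)\le\big(mQe^{-r^2/(4L)}\big)^c.$$

Choose a smooth function $\psi_0$ that equals $0$ on $(-\infty,1]$, equals $1$ on $[2,\infty)$, and has $|\psi_0'|\le2$. Let $\psi=\psi_0(\Gamma/\kappa)$. Wherever $\nabla\psi\ne0$, averaging over the sample gives

$$\mathbb E_{\rm sample}\frac{d\Pi}{d\nu}=(1+\Gamma)^m\le(1+2\kappa)^m\le e^2.$$

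By (S4), $|\nabla\Gamma|\le Q(1+|a|)$. Cauchy–Schwarz now yields

$$\mathbb E_{\rm sample}\int|\nabla\psi|^2d\Pi\le m^2Q\,\nu(\Gamma\ge\kappa)^{1/2}.\tag{S9}$$

We next use the forward–backward decomposition of Lyons & Zheng (1988). For the reversible process started from $\Pi$, it reads

$$\psi(\theta_t)-\psi(\theta_0)=\tfrac12Y_t-\tfrac12\big(\hat Y_T-\hat Y_{T-t}\big),\qquad0\le t\le T.$$

Here $Y$ and $\hat Y$ are the martingales in Itô's formula for $\psi$ along the process and its time reversal. Each has terminal second moment $2T\int|\nabla\psi|^2d\Pi$. Doob's inequality gives

$$\mathbb E_\Pi\sup_{t\le T}|\psi(\theta_t)-\psi(\theta_0)|^2\le13\,T\int|\nabla\psi|^2d\Pi.$$

Both sides are linear in $\Pi$, so its normalization is irrelevant.

Under the actual initial law, $|\Gamma|\le\kappa/2$, and so $\psi(\theta_0)=0$. If $R(\theta_t)\le\log2-2\kappa$, then $\psi(\theta_t)=1$. Combining the domination by $M\Pi$ with (S9), the probability that this happens by time $T$ is at most

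$$13\,TMm^2Q\big(mQe^{-r^2/(4L)}\big)^{c/2}\le T\Big((mcL)^Ce^{-r^2/(8L)}\Big)^c.$$

The hypothesis on $r^2/L$ makes this at most $Te^{-cr^2/(16L)}$. ∎

## D Mean field theory and learning

For a finite set $S$ of pixels, let $\chi_S(x)=\prod_{\alpha\in S}x(\alpha)$. At initialization, define

$$\hat{\mathcal K}(x,x')=U(x)\cdot U(x')/c.$$

**Lemma D.1.** *Use orthogonal kernels and critical scaling, with $r<L$ and $L\ge C$. There is a kernel*

$$\mathcal K(x,x')=\sum_S\mu_S\chi_S(x)\chi_S(x')$$

*such that $\|\hat{\mathcal K}(x,x')-\mathcal K(x,x')\|_{L^2}\le L^C/\sqrt c$ for all sign images $x,x'$, where the norm is over the initialization. For $S\subseteq B_r$ with $|S|\le k$,*

$$\mu_S\ge\mu:=L^{-C}e^{-Cr^2/L}.$$

*For Shift-Orthogonal kernels, the same statements hold with $\mu=L^{-C}$.*

**Proof of Theorems 2.3 and 2.5.**

*A comparison readout.* Write $g=\sum_S\hat g_S\chi_S$, and put $\tilde g=\sum_S\hat g_S\chi_S/\mu_S$. Then $\|\tilde g\|_{L^2}\le B:=1/(\epsilon\mu)$. Define

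$$a^*=c^{-1}\,\mathbb E_x[\tilde g(x)U_{\omega_0}(x)].$$

This vector does not depend on the sample, and $|a^*|\le B/\sqrt c$. Moreover,

$$a^*\cdot U_{\omega_0}(x)-g(x)=\mathbb E_{x'}\big[(\hat{\mathcal K}-\mathcal K)(x,x')\,\tilde g(x')\big].$$

The loss is 1-Lipschitz in the logit, and the image law is translation invariant. Lemma D.1 therefore gives

$$\mathbb ER(a^*,\omega_0)\le R_g+L^CB/\sqrt c.\tag{S10}$$

Set $A=4B^2/\epsilon$ and $t_0=A/c$. The width hypothesis lets us assume that $c$ exceeds any required fixed power of $LA$. Since $|U|\le\sqrt c$, symmetrization and contraction for linear predictors give

$$\mathbb E\sup_{|a|\le2A/\sqrt c}\big|\hat R(a,\omega_0)-R(a,\omega_0)\big|\le CA/\sqrt m.\tag{S11}$$

Also, $|\nabla_a\hat R|\le\sqrt c$, and $\|\nabla_\omega\hat R\|\le\Lambda|a|$ wherever (S4) holds.

*Gradient descent.* Take $N=\lceil c^C\rceil$ steps of size $\eta=t_0/N$. By induction, all iterates satisfy

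$$|a_j|\le A/\sqrt c,\qquad\|\omega_j-\omega_0\|\le t_0\Lambda A/\sqrt c\le L^CA^2/c\le1/L.$$

The Hessian is bounded by $Q$ on this convex region, so the steps are stable. For either readout $a_j$ or $a^*$, replacing $\omega_j$ by $\omega_0$ changes every logit by at most $L^CA^3/c$.

Expand $|a_{j+1}-a^*|^2$, use convexity in $a$, and sum over $j$. This gives

$$\frac1N\sum_{j<N}\big[\hat R(a_j,\omega_j)-\hat R(a^*,\omega_j)\big]\le\frac{|a^*|^2}{2t_0}+\frac{\eta c}2\le\frac\epsilon8+\frac{A}{2N}.$$

Together with (S10) and (S11), we obtain

$$\frac1N\sum_{j<N}\mathbb ER(\theta_j)\le R_g+\frac\epsilon8+\frac A{2N}+\frac{L^CB}{\sqrt c}+\frac{L^CA^3}c+\frac{CA}{\sqrt m}\le R_g+\epsilon.$$

*Langevin dynamics.* Take $T=t_0/m$, and let $t\le T$. By variation of constants, $a_t$ is a vector of norm at most $2A/\sqrt c$ plus a Gaussian term of $L^2$ norm at most $\sqrt{2cT}$.

Apply Itô's formula to the matrix coordinates of $\mathcal M$. It expresses $\omega_t-\omega_0$ as $-m\int_0^t\nabla_\omega\hat R$, plus a martingale and a curvature term. The last two have total $L^2$ norm at most $Q\sqrt T$. For $m\ge c^C$, it follows that

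$$\|a_t\|_{L^2}\le3A/\sqrt c,\qquad\|\omega_t-\omega_0\|_{L^2}\le L^CA^2/c.$$

By Cauchy–Schwarz and (S4), replacing $\omega_t$ by $\omega_0$ again costs at most $L^CA^3/c$ in expectation. Removing the Gaussian part of $a_t$, in order to apply (S11), costs at most $2c\sqrt{2T}\le1/c$.

Finally, apply Itô's formula to $|a_t-a^*|^2$. Convexity in $a$ and the inequality $-2(a-a^*)\cdot a\le|a^*|^2/2$ give

$$\frac1T\int_0^T\mathbb E\big[\hat R(a_t,\omega_t)-\hat R(a^*,\omega_t)\big]dt\le\frac{\mathbb E|a_0-a^*|^2}{2t_0}+\frac{B^2/c+4c}{4m}\le\frac\epsilon2+\frac{2c}m.$$

The conclusion follows from (S10) and (S11) as before. ∎

**Proof of Lemma D.1.**

*Step 1: the finite-width error.* Let $\hat\Sigma^l(\alpha)$ be the $2\times2$ Gram matrix, divided by $c$, of the vectors $u^l(\alpha)$ produced by $x$ and $x'$. Define

$$\Psi(\Sigma)=\mathbb E[\phi(h)\phi(h)^\top],\qquad h\sim\mathcal N(0,\sigma_w^2\Sigma+\sigma_b^2\mathbf 1\mathbf 1^\top).$$

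Let $v$ be the $d$-fold product of $(\frac14,\frac12,\frac14)$. The mean field recursion is

$$\Sigma^0=\hat\Sigma^0,\qquad\Sigma^l=\Psi(v*\Sigma^{l-1}).$$

Gaussian integration by parts gives two Lipschitz bounds for $\Psi$. A diagonal entry changes by at most $\sigma_w^2|\Delta\Sigma_{ii}|$, because $|\phi'^2+\phi\phi''|\le1$. The off-diagonal entry changes by at most

$$\sigma_w^2\big(|\Delta\Sigma_{12}|+\tfrac12|\Delta\Sigma_{11}|+\tfrac12|\Delta\Sigma_{22}|\big).$$

We claim that, conditionally on the earlier layers,

$$\big\|\hat\Sigma^l(\alpha)-\Psi\big((v*\hat\Sigma^{l-1})(\alpha)\big)\big\|_{L^2}\le C/\sqrt c.\tag{S12}$$

Every vector entering a block of (2.1) has norm at most $C\sqrt c$ at each site. By the Beta law in Section A and polarization, a block replaces the normalized Gram matrix by the average of its values at two adjacent sites, with $L^2$ error at most $C/\sqrt c$. The $2d$ blocks together therefore produce $v*\hat\Sigma^{l-1}$, with an error of the same order.

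The matrix $H$ then sends the resulting pair of vectors to a pair distributed as $OE$. Here $O$ is a uniform $c\times2$ orthonormal frame, and $E^\top E$ is the Gram matrix of the pair. Write $O=G(G^\top G)^{-1/2}$, with $G$ standard Gaussian. Then

$$\|O-G/\sqrt c\|_F\le\|I-G^\top G/c\|_F,$$

and the right side has $L^2$ norm $\sqrt{6/c}$. Replacing $O$ by $G/\sqrt c$ thus changes $\hat\Sigma^l(\alpha)$ by at most $C/\sqrt c$ in $L^2$. After this replacement, $\hat\Sigma^l(\alpha)$ is an average of $c$ independent bounded matrices with mean $\Psi(E^\top E/c)$. This proves (S12).

Let $\varepsilon_l$ and $\varepsilon_l'$ be the largest $L^2$ errors, over sites, of the diagonal and off-diagonal entries of $\hat\Sigma^l-\Sigma^l$. We have shown that

$$\varepsilon_l\le\sigma_w^2\varepsilon_{l-1}+C/\sqrt c,\qquad\varepsilon_l'\le\sigma_w^2(\varepsilon_{l-1}'+\varepsilon_{l-1})+C/\sqrt c.$$

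Since $\sigma_w^L\le4$, it follows that $\varepsilon_L'\le CL^2/\sqrt c$. We take $\mathcal K=\Sigma_{12}^L(0)$.

*Step 2: the eigenvalues.* By (2.2), the diagonal entries of $\Sigma^l$ all equal $s_q$. Write the off-diagonal entries as $s_q\kappa^l$. Put $p=\sigma_b^2/q$ and $t_\alpha=x(\alpha)x'(\alpha)$. The Hermite expansion gives

$$\kappa^0=t,\qquad\kappa^l=\mathcal G\big(p+(1-p)\,v*\kappa^{l-1}\big),$$

where

$$\mathcal G(z)=\sum_{j\text{ odd}}A_jz^j,\qquad A_j=\frac{q^j\big(\mathbb E\phi^{(j)}(\sqrt qZ)\big)^2}{j!\,s_q}.$$

We have $\mathcal G(1)=1$, and criticality says that $(1-p)\mathcal G'(1)=1$.

For odd $j$, the derivative $\phi^{(j)}(0)$ is a nonzero integer. Since $s_q\le q$, it follows for $L\ge C$ that $A_j\ge q^{j-1}/(4\,j!)$ for all odd $j\le k+3$. The inequality $\mathcal G'(1)\ge1+2A_3$ then gives $p\ge q^2/C$. We also have $s_q\ge q(1-q)^2$, because $A_1\le1$, and

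$$1-p\ge(1-p)A_1=\sigma_w^2\big(\mathbb E\phi'(\sqrt qZ)\big)^2\ge(1-q)^2.$$

All the expansions in the variables $t_\alpha$ have nonnegative coefficients and converge absolutely. Retain only the linear term in each of the first $L-1$ layers. In the last layer, retain the term of odd degree $j\in\{k,k+1\}$. Since $(1-q)^{2L}\ge1/16$, the series $\kappa^L(0)$ dominates

$$A_j\Big(p+\frac1{16}\sum_\alpha v^{*L}(\alpha)t_\alpha\Big)^j$$

coefficient by coefficient. Imposing $t_\alpha^2=1$, or identifying pixels on a torus, only adds nonnegative contributions. Hence, for $S\subseteq B_r$ with $|S|\le k$,

$$\mu_S\ge L^{-C}\prod_{\alpha\in S}v^{*L}(\alpha).$$

The entropy lower bound for binomial coefficients gives, for $\alpha\in B_L$,

$$v^{*L}(\alpha)=\prod_{i=1}^d4^{-L}\binom{2L}{L+\alpha_i}\ge(2L+1)^{-d}e^{-2|\alpha|_2^2/L}.$$

This proves the lemma for orthogonal kernels.

*Step 3: Shift-Orthogonal kernels.* Through layer $L-1$, group $\beta$ at the origin is a Delta-Orthogonal network with $c/|B_{L-1}|$ channels, applied to the pixel $x(\beta)$. Apply Step 1, without projection blocks, first to each group and then to the final layer. The Gram matrix entering the final layer is the average over groups, so the total error is at most $L^C/\sqrt c$. Step 2 now applies with $v^{*L}$ replaced by the uniform distribution on $B_{L-1}$. It gives $\mu_S\ge L^{-C}$. ∎
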